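\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\darrow}{\xrightarrow{\;\mathrm{d}\;}}

\title{A Univariate Proof for Bootstrapped Kernel Tests of Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Liu and Gandy (2026), which states that their bootstrapped equivalence test based on the \emph{kernel Stein discrepancy} is calibrated and consistent. The argument also proves the companion theorem for the \emph{Maximum Mean Discrepancy}. Existing routes to these results rely on limit theorems for degenerate U- and V-statistics or on weak convergence in Hilbert space. We only bootstrap the mean of real numbers, namely the values of an auxiliary Gaussian process at the data points. Computing one expectation in two ways gives the limit of the bootstrap statistic, and completing a square handles its quantile. The proof needs weaker assumptions than the original one. It also identifies the limiting Type-I error on the boundary of the null set, bounds it by half the nominal level, and shows exactly when it is positive.
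\end{abstract}

\section{Introduction}

Equivalence testing asks whether data give evidence that their distribution $Q$ is close to a nominal distribution $P$. For probability measures on $\R^d$, a discrepancy $D$ and a margin $\theta>0$, the hypotheses are
\begin{align}
    H_0:\ D(Q,P)\geq\theta
    \qquad\textrm{against}\qquad
    H_1:\ D(Q,P)<\theta\;.
    \label{eq:hyps}
\end{align}
In the \emph{one-sample} setting, $P$ is known through its score function and $D$ is the kernel Stein discrepancy (KSD). In the \emph{two-sample} setting, $P$ is known through a sample and $D$ is the Maximum Mean Discrepancy (MMD).

\citet{liugandy2026} introduced a bootstrapped test for each setting, called \emph{E-KSD-Boot} and \emph{E-MMD-Boot}. Their main result is their Theorem~4, whose two-sample counterpart is their Theorem~8. It says that, at nominal level $\alpha$, the rejection probability tends to $0$ if $D(Q,P)>\theta$, to some $a\leq\alpha$ if $D(Q,P)=\theta$, and to $1$ if $D(Q,P)<\theta$. The difficulty lies in the boundary case. There one needs the rescaled critical value to converge, and this value is a quantile of the norm of an infinite-dimensional bootstrap mean.

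We show that the central limit theorem (CLT) on the real line suffices for this purpose. Our contributions are as follows, and Table~\ref{tab:summary} compares the available routes.
\begin{enumerate}
    \item We prove the one-sample theorem from textbook facts about real random variables (Theorem~\ref{thm:ksd}). There is no Hoeffding decomposition, spectral theorem, truncation or tightness argument. The score needs two moments instead of four, and the kernel need not be universal.
    \item The same steps prove the two-sample theorem (Theorem~\ref{thm:mmd}).
    \item With no extra work, the proof gives a formula for $a$ and the bound $a\leq\alpha/2$. The original Theorem~4 also asserts that $a>0$. We prove this when a certain variance is positive, and show that it is false otherwise (Remark~\ref{rem:positive}).
\end{enumerate}

Section~\ref{sec:background} fixes notation and discusses earlier work. Sections~\ref{sec:one} and~\ref{sec:two} state the one-sample and two-sample results. Their complete proofs are in Appendices~\ref{app:univariate} and~\ref{app:proofs}. Appendix~\ref{app:general}, which those proofs do not use, extends the two-sample result to irregular kernels.

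\begin{table}[t]
\centering
\begin{tabular}{p{0.27\linewidth}p{0.65\linewidth}}
\toprule
\textbf{Route} & \textbf{What the bootstrap limit rests on}\\
\midrule
\citet{liugandy2026} & Hoeffding decomposition, bootstrap theorem for U-statistics, comparison of U- and V-statistics, weighted chi-square limit\\[2pt]
Hilbert-space means & Bootstrap CLT in Hilbert space, which requires finite-dimensional convergence, a Gaussian limit element and tightness\\[2pt]
This paper & Univariate Lindeberg CLT and Laplace transforms (Lemma~\ref{lem:boot})\\
\bottomrule
\end{tabular}
\caption{Routes to the limit of the bootstrap statistic; see Section~\ref{sec:related} for references.}
\label{tab:summary}
\end{table}

\section{Background}
\label{sec:background}

Throughout, $\alpha\in(0,1)$ and $\theta>0$ are fixed, and $\Phi$ is the standard normal distribution function. The $(1-\alpha)$-quantile of a random variable $L$ is $\inf\{t:\Pr(L\leq t)\geq1-\alpha\}$. The observations $X_1,X_2,\ldots$ are i.i.d.\ from $Q$, and $Q_n$ is the empirical measure of the first $n$. We write $X,X'$ for independent draws from $Q$, and $\Var_Q(f)=\int f^2\,dQ-(\int f\,dQ)^2$ for a function $f$.

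\subsection{Equivalence Testing}

A confidence region gives a test of \eqref{eq:hyps}: reject when the whole region lies in the alternative. The tests of \citet{liugandy2026} are of this kind, with a ball whose radius is a bootstrap quantile. The same radius was used earlier for robust testing by \citet{liubriol2025}. \citet{munk1999} showed that, under equivariance conditions, a $1-\alpha$ confidence region gives a test of level $\alpha/2$ against a convex alternative. Our bound $a\leq\alpha/2$ is an asymptotic instance of their phenomenon, although we do not use their theorem.

\subsection{Kernel-based Discrepancies}

Let $k$ be a measurable reproducing kernel on $\R^d$ with reproducing kernel Hilbert space $\cH_k$. Both discrepancies are norms of means of a feature map $\varphi:\R^d\to\cH$, where $\cH$ is a Hilbert space. Except in Appendix~\ref{app:general}, we take $\cH_k$ to be separable. This is automatic for continuous kernels, and so it is no restriction for the KSD.

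\subsubsection{Kernel Stein Discrepancy}

As in \citet{liugandy2026}, let $P$ have a positive, continuously differentiable density $p$ with score $s_p=\nabla\log p$, and let $k\in\mathcal{C}_b^{(1,1)}$. Thus $k$ and its derivatives of order at most one in each argument are bounded and continuous. Put
\begin{align*}
    \cH=\cH_k^d\;,\qquad
    \varphi(x)=s_p(x)k(x,\cdot)+\nabla_1k(x,\cdot)\;.
\end{align*}
Derivatives of $k$ reproduce derivatives of functions in $\cH_k$ \citep[Lemma 4.34 and Corollary 4.36]{steinwart2008}. Hence $\langle f,\varphi(x)\rangle=s_p(x)^\top f(x)+\nabla^\top f(x)$ is the Langevin Stein operator applied to $f$, and $u_p(x,x')=\langle\varphi(x),\varphi(x')\rangle$ is the Stein kernel. The KSD \citep{chwialkowski2016,liu2016} is the supremum of $|\E\langle f,\varphi(X)\rangle|$ over the unit ball of $\cH$. Therefore
\begin{align*}
    \KSD(Q,P)=\|\mu\|\;,\quad \KSD(Q_n,P)=\|\hat\mu\|\;,
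    \qquad\textrm{where}\quad
    \mu=\E\varphi(X)\;,\quad \hat\mu=\frac1n\sum_{i=1}^n\varphi(X_i)\;.
\end{align*}

\subsubsection{Maximum Mean Discrepancy}

For the MMD \citep{gretton2012}, put $\cH=\cH_k$ and $\varphi(x)=k(x,\cdot)$. Let $Y,Y',Y_1,Y_2,\ldots$ be i.i.d.\ from $P$ and independent of the first sample, and let $P_m$ be the empirical measure of $Y_1,\ldots,Y_m$. Then $\MMD(Q,P)=\|\mu\|$ and $\MMD(Q_n,P_m)=\|\hat\mu\|$, where now
\begin{align*}
    \mu=\E\varphi(X)-\E\varphi(Y)\;,\qquad
    \hat\mu=\frac1n\sum_{i=1}^n\varphi(X_i)-\frac1m\sum_{j=1}^m\varphi(Y_j)\;.
\end{align*}

\subsection{Other Related Work}
\label{sec:related}

The proof of \citet{liugandy2026} combines the bootstrap theory of \citet{arcones1992} with the limit theorems for degenerate and non-degenerate V-statistics in \citet{serfling1980}. A known alternative is to regard kernel statistics as norms of Hilbert-valued means and to apply an infinite-dimensional bootstrap CLT \citep{ginezinn1990,dehling2015}. This approach underlies the confidence sets of \citet{luedtke2024} and the triangle-inequality intervals of \citet{wornbard2026}. Under stronger assumptions, \citet{chakraborty2026} give rates. Quoting such a theorem shortens the text, but that theorem then contains the difficulty.

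Closest to our aim is \citet{fernandez2022}, who also derive limits of kernel statistics from limits of scalar statistics. Their argument diagonalizes a covariance operator, truncates to finitely many coordinates, and requires a tail condition to exchange two limits. We use a single random function in place of many fixed ones, and dominated convergence then replaces all three steps.

The device behind this is classical. It is the identity $e^{-\|h\|^2/2}=\E\cos(\sum_jZ_jh_j)$ for $h\in\ell^2$ and independent standard normal $Z_j$. Gaussian linearization of a squared norm appears in work on normal approximation over balls \citep[e.g.,][]{yurinskii1982}. It is combined with the law of large numbers in a proof of Schoenberg's theorem by \citet{khoshnevisan2005}. Reading a kernel discrepancy as the standard deviation of a Gaussian process integral is also standard \citep{kanagawa2018}. We claim neither this device nor the convergence of the bootstrap as new. Our contribution is the resulting proof.

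\section{One-Sample Equivalence Tests with KSD}
\label{sec:one}

We need one moment condition.
\begin{assumption}
\label{ass:moment}
$\E\|\varphi(X)\|^2<\infty$.
\end{assumption}
For the KSD we have $\|\varphi(x)\|^2\leq C(1+\|s_p(x)\|_2^2)$ for a constant $C$. Assumption~\ref{ass:moment} therefore follows from the condition $\E\|s_p(X)\|_2^4<\infty$ of \citet{liugandy2026}.

\subsection{The Bootstrapped Test}

Let $W_n\sim\mathrm{Multinomial}(n;1/n,\ldots,1/n)$ be independent of the data, and define
\begin{align}
    D_n=\Big\|\frac1n\sum_{i=1}^n(W_{ni}-1)\varphi(X_i)\Big\|\;.
    \label{eq:Dn}
\end{align}
For the KSD, $D_n^2=n^{-2}\sum_{i,j}(W_{ni}-1)(W_{nj}-1)u_p(X_i,X_j)$. Let $\gamma_n$ be the $(1-\alpha)$-quantile of $D_n$ given the data. The E-KSD-Boot test rejects $H_0$ when $T_n>\gamma_n$, where $T_n=\theta-\KSD(Q_n,P)$.

To describe the limit of $D_n$, take any orthonormal basis $(e_j)$ of $\cH$ and write $\varphi_j=\langle e_j,\varphi\rangle$. Let $Z=(Z_j)$ be i.i.d.\ standard normal variables, independent of the data and the weights. Define
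\begin{align}
    g(x)=\sum_jZ_j\varphi_j(x)\;,\qquad V=\Var_Q(g)\;,
    \label{eq:g}
\end{align}
with $g(x)=0$ where the series diverges, so that $g$ is jointly measurable in $(x,Z)$. For each $x$ the series converges almost surely and in $L^2$, because $\sum_j\varphi_j(x)^2<\infty$. By Parseval's identity, for fixed points $x_i$ and real numbers $w_i$,
\begin{align}
    \sum_{i=1}^nw_ig(x_i)\;\sim\;\cN\Big(0,\ \Big\|\sum_{i=1}^nw_i\varphi(x_i)\Big\|^2\Big)\;.
    \label{eq:gauss}
\end{align}
In particular, $\E\int g^2\,dQ=\E\|\varphi(X)\|^2<\infty$. So $V$, which is a function of $Z$ alone, is finite almost surely.

The idea is to bootstrap the mean of the real numbers $g(X_i)$. With the weights held fixed, the rescaled result is exactly normal with variance $nD_n^2$. With $g$ held fixed, it is asymptotically normal with variance $V$. Comparing the two descriptions gives the next lemma, proved in Appendix~\ref{pf:boot}.

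\begin{lemma}[Bootstrap limit]
\label{lem:boot}
Let $\varphi$ be a measurable map into a separable Hilbert space that satisfies Assumption~\ref{ass:moment}. For almost every data sequence, $\sqrt n\,D_n\darrow\sqrt V$ conditionally on the data.
\end{lemma}

\subsection{Calibration and Consistency}

We can now state the main theorem. Its proof is in Appendix~\ref{pf:ksd}.

\begin{theorem}[E-KSD-Boot test]
\label{thm:ksd}
Under Assumption~\ref{ass:moment},
\begin{align*}
    \lim_{n\to\infty}\Pr(T_n>\gamma_n)=
    \begin{cases}
        0\;,&\KSD(Q,P)>\theta\;,\\
        a\;,&\KSD(Q,P)=\theta\;,\\
        1\;,&\KSD(Q,P)<\theta\;.
    \end{cases}
\end{align*}
To specify $a$, let $\sigma^2=\theta^{-2}\,\Var\big(\E[u_p(X,X')\mid X]\big)$, and let $c$ be the $(1-\alpha)$-quantile of $\sqrt V$. If $\sigma>0$, then $a=\Phi(-c/\sigma)\in(0,\alpha/2]$. If $\sigma=0$, then $a=0$.
\end{theorem}

\begin{remark}[The critical value]
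The statement of Theorem~4 in \citet{liugandy2026} refers to the quantile of $D_n^2$. This is a misprint, since their test and their proof both use the quantile of $D_n$. With $D_n^2$, the argument in Appendix~\ref{pf:ksd} gives the boundary limit $1/2$ whenever $\sigma>0$.
\end{remark}

\begin{remark}[Positivity of $a$]
\label{rem:positive}
The original statement asserts $a>0$ without exception, but the case $\sigma=0$ does occur under its assumptions. Take $P=\cN(0,1)$, $k(x,y)=e^{-(x-y)^2/2}$, $Q=\delta_0$ and $\theta=1$. Then $\KSD(Q,P)=u_p(0,0)^{1/2}=\theta$ and $T_n=\gamma_n=0$, so the test never rejects. Theorem~\ref{thm:ksd} contains every other assertion of the original statement.

The exception cannot occur when $Q$ has full support. Indeed, let $f=\mu/\theta$, which is a bounded function. If $\sigma=0$ on the boundary, the continuous function $\langle f,\varphi\rangle$ equals $\theta$ everywhere, that is, $\nabla^\top(pf)=\theta p$. Integrate against $\chi(x/r)$, where $\chi$ is smooth and compactly supported with $\chi(0)=1$. As $r\to\infty$, the left side is $O(1/r)$ by integration by parts, while the right side tends to $\theta>0$, a contradiction.
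\end{remark}

\section{Two-Sample Equivalence Tests with MMD}
\label{sec:two}

In this section $\varphi(x)=k(x,\cdot)$, and we assume the following.
\begin{assumption}
\label{ass:diag}
$\E k(X,X)<\infty$ and $\E k(Y,Y)<\infty$.
\end{assumption}
\begin{assumption}
\label{ass:sizes}
With $N=n+m$, the ratio $n/N$ tends to some $\nu\in(0,1)$.
\end{assumption}

Let $D_n$ be as in \eqref{eq:Dn}, and let $\widetilde D_m$ be its analogue for $Y_1,\ldots,Y_m$ with independent weights. Let $\eta_N$ be the $(1-\alpha)$-quantile of $D_n+\widetilde D_m$ given both samples. The E-MMD-Boot test rejects $H_0$ when $T_{n,m}>\eta_N$, where $T_{n,m}=\theta-\MMD(Q_n,P_m)$.

Let $V$ be as in \eqref{eq:g}. Let $\widetilde V=\Var_P(\tilde g)$, where $\tilde g$ is built from an independent copy $\widetilde Z$ of $Z$, and put
\begin{align}
    L=\sqrt{V/\nu}+\sqrt{\widetilde V/(1-\nu)}\;.
    \label{eq:L}
\end{align}
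The following result is proved in Appendix~\ref{pf:mmd}.

\begin{theorem}[E-MMD-Boot test]
\label{thm:mmd}
Under Assumptions~\ref{ass:diag} and~\ref{ass:sizes},
\begin{align*}
    \lim_{N\to\infty}\Pr(T_{n,m}>\eta_N)=
    \begin{cases}
        0\;,&\MMD(Q,P)>\theta\;,\\
        a\;,&\MMD(Q,P)=\theta\;,\\
        1\;,&\MMD(Q,P)<\theta\;.
    \end{cases}
\end{align*}
To specify $a$, let $\sigma_Q^2$ and $\sigma_P^2$ be the variances of the function $\mu/\theta\in\cH_k$ under $Q$ and $P$. Put $\sigma^2=\sigma_Q^2/\nu+\sigma_P^2/(1-\nu)$, and let $c$ be the $(1-\alpha)$-quantile of $L$. If $\sigma>0$, then $a=\Phi(-c/\sigma)\in(0,\alpha/2]$. If $\sigma=0$, then $a=0$.
\end{theorem}

\begin{remark}[Comparison of assumptions]
Assumption~\ref{ass:diag} holds for every bounded kernel. \citet{liugandy2026} assume boundedness in their Lemma~7, on which their Theorem~8 rests. Boundedness is also part of the definition of a characteristic kernel that they adopt \citep{sriperumbudur2011}. However, the only moment condition listed in their Theorem~8 is that $k(X,X')$ and $k(Y,Y')$ are square integrable. Appendix~\ref{app:general} treats this condition on its own, without separability. The two null cases remain true. Consistency holds when the diagonal terms of the statistic are negligible, and it can fail otherwise.
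\end{remark}

\section{Conclusion}

The calibration and consistency of both bootstrapped kernel equivalence tests follow from the univariate CLT applied to one random function. The proof also shows that the tests asymptotically use at most half of their nominal level. We end with two possible extensions.
\begin{itemize}
    \item \textbf{Other weights.} In Theorems~\ref{thm:ksd} and~\ref{thm:mmd}, the multinomial law enters only through Lemma~\ref{lem:scalar}. Any weights that are independent of the data and satisfy that lemma can be used instead.
    \item \textbf{Uniformity.} Like the original results, ours are pointwise in $Q$ and $P$ and concern a fixed margin. We have not addressed uniform error control or margins that shrink with $n$.
\end{itemize}

\appendix

\section{Supplementary Background and Results}
\label{app:univariate}

Besides the strong law of large numbers, the classical CLT and Slutsky's lemma, we use three textbook facts about real random variables \citep[see][]{feller1971}.
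\begin{itemize}
    \item \emph{Random series.} A series of independent centred variables with summable variances converges almost surely and in $L^2$. This was used to define $g$.
    \item \emph{Lindeberg's CLT.} For each $n$, let $\xi_{n1},\ldots,\xi_{nn}$ be independent and centred, with $|\xi_{ni}|\leq b_n$. If $b_n\to0$ and $\sum_i\Var(\xi_{ni})\to v\in[0,\infty)$, then $\sum_i\xi_{ni}\darrow\cN(0,v)$.
    \item \emph{Continuity theorem.} If $\xi_n,\xi$ take values in $[0,\infty)$ and $\E e^{-s\xi_n}\to\E e^{-s\xi}$ for all $s\geq0$, then $\xi_n\darrow\xi$.
\end{itemize}

The first lemma is the bootstrap CLT for a real mean \citep{bickel1981,singh1981}, with its usual proof.

\begin{lemma}
\label{lem:scalar}
Let $y_1,y_2,\ldots$ be real numbers such that $\bar y_n=n^{-1}\sum_{i\leq n}y_i$ and $s_n=n^{-1}\sum_{i\leq n}y_i^2$ have finite limits, and let $v=\lim(s_n-\bar y_n^2)$. Then $n^{-1/2}\sum_{i\leq n}(W_{ni}-1)y_i\darrow\cN(0,v)$.
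\end{lemma}

\begin{proof}
The variable equals $\sum_iW_{ni}(y_i-\bar y_n)/\sqrt n$. It is thus distributed as the sum of $n$ independent uniform draws from the list $\big((y_i-\bar y_n)/\sqrt n\big)_{i\leq n}$. These draws are centred, and their variances add up to $s_n-\bar y_n^2\to v$. Since $y_n^2/n=s_n-\frac{n-1}{n}s_{n-1}\to0$, we have $\max_{i\leq n}|y_i-\bar y_n|/\sqrt n\to0$. Lindeberg's CLT applies.
\end{proof}

The second lemma passes from distributions to quantiles.

\begin{lemma}
\label{lem:quantile}
Let $L\geq0$ be a random variable with $(1-\alpha)$-quantile $c$, and let $\sigma>0$. Suppose that, conditionally on some random vector $U$,
\begin{enumerate}
    \item[(a)] the support of $L$ is a half-line $[\ell(U),\infty)$, and
    \item[(b)] $L\geq|G|$ for a normal variable $G$ with variance $\sigma^2$ and any mean.
\end{enumerate}
Then $0<\Phi(-c/\sigma)\leq\alpha/2$. Moreover, if $L_n\darrow L$, the $(1-\alpha)$-quantiles of $L_n$ converge to $c$.
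\end{lemma}

\begin{proof}
Among intervals of length $2c$, the one centred at the mean has the largest normal probability. So (b) gives $1-\alpha\leq\Pr(L\leq c)\leq1-2\Phi(-c/\sigma)$. As $c$ is finite, the first claim follows.

The event $\{\ell(U)\leq c\}$ has probability at least $\Pr(L\leq c)>0$. So (a) gives $\Pr(c<L<c+\epsilon)>0$ for every $\epsilon>0$, and hence
\begin{align*}
    \Pr(L\leq c-\epsilon)<1-\alpha<\Pr(L\leq c+\epsilon)\;.
\end{align*}
If $c\pm\epsilon$ are not atoms of $L$, both inequalities hold for $L_n$ when $n$ is large, which puts its quantile in $[c-\epsilon,c+\epsilon]$. Such $\epsilon$ can be taken arbitrarily small.
\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Proofs for the KSD Equivalence Test}

\subsubsection{Proof of Lemma~\ref{lem:boot}}
\label{pf:boot}

Given $Z$, the variables $y_i=g(X_i)$ are i.i.d.\ with finite variance $V$. By the strong law, they almost surely satisfy the hypothesis of Lemma~\ref{lem:scalar} with $v=V$. By Fubini's theorem, for almost every data sequence this holds for almost every $Z$. Fix such a data sequence, so that only $W_n$ and $Z$ are random, and put
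\begin{align*}
    G_n=\frac1{\sqrt n}\sum_{i=1}^n(W_{ni}-1)g(X_i)\;.
\end{align*}
Given $W_n$, we have $G_n\sim\cN(0,nD_n^2)$ by \eqref{eq:gauss}. Given $Z$, we have $G_n\darrow\cN(0,V)$ by Lemma~\ref{lem:scalar}. Conditioning in these two ways and using dominated convergence, we get, for every $t\in\R$,
\begin{align*}
    \E\,e^{-t^2nD_n^2/2}\;=\;\E\cos(tG_n)\;\longrightarrow\;\E\,e^{-t^2V/2}\;.
\end{align*}
The continuity theorem gives $nD_n^2\darrow V$, and we take square roots. \qed

\subsubsection{Proof of Theorem~\ref{thm:ksd}}
\label{pf:ksd}

\emph{Off the boundary.} Expanding the square gives $\E\|\hat\mu-\mu\|^2\leq\E\|\varphi(X)\|^2/n$. Lemma~\ref{lem:boot} implies that $\gamma_n\to0$ almost surely. Hence $T_n-\gamma_n\to\theta-\|\mu\|$ in probability, which settles both cases with $\|\mu\|\neq\theta$.

\medskip\noindent
\emph{The statistic on the boundary.} Let $\|\mu\|=\theta$. By Lemma~\ref{lem:boot}, the law of $V$ does not depend on the basis, so we may take $e_1=\mu/\theta$. Then $\varphi_1(X)=\theta^{-1}\E[u_p(X,X')\mid X]$ has mean $\theta$ and variance $\sigma^2$. Moreover,
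\begin{align}
    \langle e_1,\hat\mu\rangle
    \;\leq\;\|\hat\mu\|
    \;\leq\;\frac{\|\hat\mu\|^2+\theta^2}{2\theta}
    \;=\;\langle e_1,\hat\mu\rangle+\frac{\|\hat\mu-\mu\|^2}{2\theta}\;,
    \label{eq:sandwich}
\end{align}
where $\langle e_1,\hat\mu\rangle=n^{-1}\sum_i\varphi_1(X_i)$. If $\sigma=0$, the first inequality gives $T_n\leq0\leq\gamma_n$ almost surely, so $a=0$. Now let $\sigma>0$. The last term in \eqref{eq:sandwich} is $O_P(1/n)$, so the classical CLT gives $\sqrt n\,T_n\darrow\cN(0,\sigma^2)$.

\medskip\noindent
\emph{The critical value on the boundary.} Write $g=Z_1\varphi_1+h$, where $h=\sum_{j\geq2}Z_j\varphi_j$, and complete the square:
\begin{align}
    V\;=\;\sigma^2Z_1^2+2Z_1\Cov_Q(\varphi_1,h)+\Var_Q(h)\;=\;(\sigma Z_1+M)^2+R\;.
    \label{eq:square}
\end{align}
Here $M=\Cov_Q(\varphi_1,h)/\sigma$, and $R=\Var_Q(h)-M^2\geq0$ by the Cauchy--Schwarz inequality. The pair $(M,R)$ is independent of $Z_1$. Given this pair, $\sqrt V$ has support $[\sqrt R,\infty)$ and is at least $|\sigma Z_1+M|$. Lemmas~\ref{lem:boot} and~\ref{lem:quantile} now give $\sqrt n\,\gamma_n\to c$ almost surely and $0<\Phi(-c/\sigma)\leq\alpha/2$. By Slutsky's lemma,
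\begin{align*}
    \Pr(T_n>\gamma_n)=\Pr(\sqrt n\,T_n-\sqrt n\,\gamma_n>0)\;\longrightarrow\;\Phi(-c/\sigma)\;,
\end{align*}
as claimed. \qed

\subsection{Proof for the MMD Equivalence Test}
\label{pf:mmd}

\begin{proof}[Proof of Theorem~\ref{thm:mmd}]
Apply Lemma~\ref{lem:boot} to each sample. The two sets of weights are independent, so $\sqrt N(D_n+\widetilde D_m)\darrow L$ conditionally on almost every pair of data sequences. Thus $\eta_N\to0$ almost surely. Since also $\E\|\hat\mu-\mu\|^2=O(1/N)$, we get $T_{n,m}-\eta_N\to\theta-\|\mu\|$ in probability. This settles both cases with $\|\mu\|\neq\theta$.

Let $\|\mu\|=\theta$ and take $e_1=\mu/\theta$. Then \eqref{eq:sandwich} holds, and $\langle e_1,\hat\mu\rangle$ is a difference of two independent sample means, with expectation $\theta$ and variance $\sigma_Q^2/n+\sigma_P^2/m$. If $\sigma=0$, then $T_{n,m}\leq0$ almost surely, so $a=0$. If $\sigma>0$, the classical CLT gives $\sqrt N\,T_{n,m}\darrow\cN(0,\sigma^2)$.

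In the latter case, \eqref{eq:square} gives $V=(\sigma_QZ_1+M)^2+R$ and $\widetilde V=(\sigma_P\widetilde Z_1+\widetilde M)^2+\widetilde R$, where we set $M=0$ if $\sigma_Q=0$ and $\widetilde M=0$ if $\sigma_P=0$. Condition on $(M,R,\widetilde M,\widetilde R)$. Then $L$ in \eqref{eq:L} is a continuous, non-negative and unbounded function of the standard normal pair $(Z_1,\widetilde Z_1)$, so its support is a half-line. Also,
\begin{align*}
    L\;\geq\;\bigg|\frac{\sigma_QZ_1+M}{\sqrt\nu}+\frac{\sigma_P\widetilde Z_1+\widetilde M}{\sqrt{1-\nu}}\bigg|\;,
\end{align*}
and the variable inside the absolute value is conditionally normal with variance $\sigma^2$. Lemma~\ref{lem:quantile} gives $\sqrt N\,\eta_N\to c$ almost surely and $0<\Phi(-c/\sigma)\leq\alpha/2$. Slutsky's lemma gives $\Pr(T_{n,m}>\eta_N)\to\Phi(-c/\sigma)$.
\end{proof}

\section{The MMD Test with Irregular Kernels}
\label{app:general}

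This appendix matters only if $\cH_k$ is not separable or Assumption~\ref{ass:diag} fails. Neither can happen for a bounded continuous kernel.

\begin{proposition}
Let $k$ be any measurable reproducing kernel with $\E k(X,X')^2<\infty$ and $\E k(Y,Y')^2<\infty$, and let Assumption~\ref{ass:sizes} hold. Then $\Pr(T_{n,m}>\eta_N)$ tends to $0$ if $\MMD(Q,P)>\theta$, and to some $a\leq\alpha/2$ if $\MMD(Q,P)=\theta$. It tends to $1$ if $\MMD(Q,P)<\theta$ and
\begin{align}
    \Delta_N=\frac1{n^2}\sum_{i=1}^nk(X_i,X_i)+\frac1{m^2}\sum_{j=1}^mk(Y_j,Y_j)\;\longrightarrow\;0
    \quad\textrm{in probability.}
    \label{eq:negligible}
\end{align}
Condition \eqref{eq:negligible} follows from Assumption~\ref{ass:diag}, and it cannot be dropped.
\end{proposition}

\begin{proof}
\emph{Mean embeddings.} Let $f\in\cH_k$ have norm one, and put $f_K(x)=f(x)\mathbf 1\{k(x,x)\leq K\}$. The reproducing property and the Cauchy--Schwarz inequality give
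\begin{align*}
    \Big(\frac1n\sum_if_K(X_i)^2\Big)^2
    =\Big\langle f,\frac1n\sum_if_K(X_i)\varphi(X_i)\Big\rangle^2
    \leq\frac1{n^2}\sum_{i,j}f_K(X_i)f_K(X_j)k(X_i,X_j)\;.
\end{align*}
Take expectations and let $n\to\infty$. With $b=\E f_K(X)^2$, this gives $b^2\leq b\,(\E k(X,X')^2)^{1/2}$. Letting $K\to\infty$ shows that $\cH_k$ maps boundedly into $L^2(Q)$. By the Riesz theorem, there is $\mu_Q\in\cH_k$ with $\langle f,\mu_Q\rangle=\int f\,dQ$ for all $f\in\cH_k$. The same holds for $P$, and $\MMD(Q,P)=\|\mu\|$ with $\mu=\mu_Q-\mu_P$.

\medskip\noindent
\emph{Off-diagonal terms.} The kernel $\bar k(x,y)=\langle\varphi(x)-\mu_Q,\varphi(y)-\mu_Q\rangle$ lies in $L^2(Q\otimes Q)$ and has mean zero in each argument. The variables $\bar k(X_i,X_j)$ with $i<j$ are therefore orthogonal. Let $w_1,\ldots,w_n$ be independent of the data, with $\E w_i^2\leq1$. Given these weights, $\sum_{i\neq j}w_iw_j\bar k(X_i,X_j)$ has second moment at most $2(\sum_iw_i^2)^2\,\E\bar k(X,X')^2$. Since also $\bar k(x,x)-k(x,x)$ is $Q$-integrable,
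\begin{align}
    \Big\|\sum_{i=1}^nw_i\big(\varphi(X_i)-\mu_Q\big)\Big\|^2=\sum_{i=1}^nw_i^2\,k(X_i,X_i)+O_P(n)\;.
    \label{eq:diag}
\end{align}
The same holds for the second sample.

\medskip\noindent
\emph{Off the boundary.} If $\mu\neq0$, put $e_1=\mu/\|\mu\|$, so that $T_{n,m}\leq\theta-\langle e_1,\hat\mu\rangle$. This bound tends to $\theta-\|\mu\|$ by the strong law, which settles the case $\|\mu\|>\theta$. Under \eqref{eq:negligible}, taking $w_i=1$ in \eqref{eq:diag} gives $\hat\mu\to\mu$ in probability. The conditional mean of $D_n^2+\widetilde D_m^2$ is at most $\Delta_N$, so $\eta_N\to0$ in probability by Markov's inequality. This settles the case $\|\mu\|<\theta$.

\medskip\noindent
\emph{On the boundary, when Assumption~\ref{ass:diag} fails.} Suppose, by symmetry, that $\E k(X,X)=\infty$. The weights $w_i=W_{ni}-1$ sum to zero, so \eqref{eq:diag} gives
\begin{align*}
    nD_n^2\;\geq\;\frac1n\sum_{i:\,W_{ni}=0}k(X_i,X_i)+O_P(1)\;.
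\end{align*}
The proportion of indices with $W_{ni}=0$ tends to $1/e$ in probability by Chebyshev's inequality, and these indices are independent of the data. By the law of large numbers, $nD_n^2\to\infty$ in probability. Hence, for every $K$,
\begin{align*}
    (1-\alpha)\Pr(\sqrt N\,\eta_N\leq K)\;\leq\;\Pr(\sqrt N\,D_n\leq K)\;\longrightarrow\;0\;.
\end{align*}
On the other hand, $\sqrt N\,T_{n,m}\leq\sqrt N(\theta-\langle e_1,\hat\mu\rangle)=O_P(1)$, because $e_1\in L^2(Q)\cap L^2(P)$. So $a=0$.

\medskip\noindent
\emph{On the boundary, when Assumption~\ref{ass:diag} holds.} By \eqref{eq:diag}, $\|\hat\mu-\mu\|^2=O_P(1/N)$, so only Lemma~\ref{lem:boot} needs to be adapted. Extend $e_1$ to a possibly uncountable orthonormal basis. Since $\sum_j\E\varphi_j(X)^2\leq\E k(X,X)$, the set $J=\{1\}\cup\{j:\E\varphi_j(X)^2>0\}$ is countable. Put $\rho(x,y)=k(x,y)-\sum_{j\in J}\varphi_j(x)\varphi_j(y)$. For each $x$, the function $\rho(x,\cdot)$ is a countable combination of functions that vanish $Q$-almost everywhere. Hence $\rho(X_i,X_j)=0$ almost surely for $i\neq j$.

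Define $g$ by summing over $J$ only, and let $y_i=g(X_i)+\rho(X_i,X_i)^{1/2}\epsilon_i$, with new independent standard normal $\epsilon_i$. Given the data, the $y_i$ are centred Gaussian with covariances $k(X_i,X_j)$. Given $Z$, they are i.i.d.\ with variance $V+\E\rho(X,X)$. Appendix~\ref{pf:boot} applies to these $y_i$, conditioning on $Z$ and $(\epsilon_i)$ when Lemma~\ref{lem:scalar} is used. It gives $nD_n^2\darrow V+\E\rho(X,X)$. The added constant is absorbed into $R$ in \eqref{eq:square}. After the same change for the second sample, the rest of Appendix~\ref{pf:mmd} is unaltered.

\medskip\noindent
\emph{A counterexample without \eqref{eq:negligible}.} Let $k(x,y)=e^{-(x-y)^2}+|xy|^{1/4}(1-|x-y|)_+$ on $\R$, and let $m=n$. Let $Q=P$ put mass $q_l\propto l^{-9/8}$ on each integer $l\geq1$. Then $\E k(X,X')^2\leq2+2\sum_llq_l^2<\infty$. We have $n\sum_{l>n^6}q_l\to\infty$ and $n^2\sum_{l>n^6}q_l^2\to0$. So, with probability tending to one, some value $l>n^6$ occurs exactly once among the $2n$ observations. On this event,
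\begin{align*}
    \MMD^2(Q_n,P_n)\;\geq\;\sum_l\sqrt l\,\big(Q_n\{l\}-P_n\{l\}\big)^2\;\geq\;n\;.
\end{align*}
The rejection probability therefore tends to $0$, although $\MMD(Q,P)=0<\theta$.
\end{proof}

\end{document}
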